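# Limits to Tightening the Bounds on Positive and Negative Causal Contributions under Random Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive and negative contributions to the effect of a stochastic intervention, P-CPICE and N-CPICE, are generally not identified without monotonicity. Kawakami and Tian (2026) bound them by integrating Fréchet bounds and leave the sharpness of the upper bounds open. We study how far these bounds can be tightened when a continuous treatment is raised by a random amount with finitely many values. The Fréchet bound is at most twice the sharp bound, and we prove that no polynomial-time algorithm guarantees a smaller constant unless P = NP. More generally, fix any Lipschitz contrast and any outcome laws that vary Lipschitz-continuously with the dose, with finite first moments. For small shifts given in binary, the pairwise bound is then worst-case optimal among polynomial-time bounds, unless P = NP. For P-CPICE with Gaussian outcomes, the small-shift threshold is exactly $\sqrt2$. We also prove that exact sharpness is undecidable for one fixed intervention, with increments $1,\sqrt2,\sqrt3,2$, when the input is a step regression function with uniform noise.

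**Keywords:** Causal effect heterogeneity · Stochastic interventions · Sharp bounds · Hardness of approximation · Undecidability

## 1 Introduction

An average causal effect can hide large individual effects of both signs. Kawakami and Tian (2026) separate them through P-CPICE and N-CPICE, the expected positive and negative parts of the individual effect. Their lower bounds are sharp. Their upper bounds choose the worst coupling separately for each pair of doses, although one structural causal model (SCM) must serve all pairs at once. It is natural to look for a better bound that respects this constraint.

For discrete variables, sharp bounds are values of finite linear or polynomial programs (Balke and Pearl, 1997; Zhang et al., 2022). For finitely many treatments, Gao et al. (2024) express them as multi-marginal transport problems. Altschuler and Boix-Adserà (2021) prove that such problems with pairwise costs are NP-hard. In that result the costs are part of the input, and no approximation threshold is determined. Wang and Navascués (2018) prove undecidability for translation-invariant energy minimization on $\mathbb Z^2$, again with the interaction as input. Neither result settles whether the bound on a fixed causal measure can be tightened.

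In this paper, we prove two lower bounds for random shifts of a scalar treatment.

First, we determine the best guarantee available in polynomial time for small shifts. Under mild regularity, the sharp bound lies approximately between two benchmarks: the pairwise bound, and the best value of conditionally i.i.d. potential outcomes. We show that it is NP-hard to tell which end it is near, whenever the two differ. This holds for each fixed observational law and each fixed Lipschitz contrast. Only the shift distribution is input.

Next, we fix the intervention and let the observational law vary. No algorithm decides whether the Fréchet bound is sharp. Consequently, the reduction to finite polynomial programs does not extend to this setting.

All proofs are in the Appendix.

## 2 Notation and Background

We fix a covariate value $W=w$ and omit it. Let $F_x(y)=\mathbb P(Y<y\mid X=x)$ for $x\in\mathbb R$, with quantile function $Q_x$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$, $\{t\}$ for its fractional part, $\mathrm e(t)=\exp(2\pi it)$, and $\widehat Z(\theta)=\mathbb E[\mathrm e(\theta Z)]$ for a random variable $Z$.

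**Compatible models.** We assume conditional exogeneity, so $Y_x\sim F_x$. We do not assume monotonicity. A *compatible model* is a jointly measurable process $(Y_x)_{x\in\mathbb R}$ with these marginals. Each comes from an SCM with the given observational law: take its sample point as $U_Y$ and draw $X$ independently.

**Random shifts.** We consider
$$(X^{\pi_0},X^{\pi_1})=(T,T+D),$$
where $T$ has density $p$ and $D$ has a finitely supported law $\nu$ on $(0,\infty)$. The variables $T$, $D$ and the process $(Y_x)$ are independent. This agrees with Kawakami and Tian, who integrate fixed-dose counterfactual probabilities against the law of the dose pair. We call $\nu$ *rational* if its values and probabilities are rational. As an input, it is a list of these numbers in binary.

**Sharp and pairwise bounds.** For a contrast $h(y_0,y_1)$, let $\mathrm{OT}_h(F,F')$ be the supremum of $\mathbb E[h]$ over couplings of $F$ and $F'$. Define
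$$\mathsf S_h(\nu)=\sup_{\text{compatible models}}\mathbb E[h(Y_T,Y_{T+D})],\qquad \mathsf U_h(\nu)=\mathbb E[\mathrm{OT}_h(F_T,F_{T+D})].$$
Then $\mathsf S_h\le\mathsf U_h$, and we call the pairwise bound $\mathsf U_h$ *sharp* if equality holds.

P-CPICE corresponds to $h=(y_1-y_0)_+$, for which we drop the subscript. The countermonotonic coupling is optimal for each pair, so
$$\mathsf U(\nu)=\mathbb E\int\min\{F_T(y),\,1-F_{T+D}(y)\}\,dy.$$
This is the upper bound of Kawakami and Tian. N-CPICE corresponds to $h=(y_0-y_1)_+$. The two measures differ by the identified average effect, so their upper bounds have the same gap.

The following elementary fact sets the scale of any improvement.

**Proposition 1.** *For every random shift, $\mathsf U\le2\mathsf S$. If the values of $D$ are linearly independent over $\mathbb Q$, and in particular if $D$ is constant, then $\mathsf S=\mathsf U$. The same holds for N-CPICE.*

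## 3 Limits of Polynomial-Time Bounds

### 3.1 Two benchmarks

**Assumption 1 (Regularity).** The contrast $h$ is Lipschitz, $T$ and $F_0$ have finite first moments, and $\int_0^1|Q_x-Q_{x'}|\le\Lambda|x-x'|$ for some $\Lambda$ and all $x,x'$.

A *copula* is a law on $(0,1)^2$ with uniform marginals. We call it *conditionally i.i.d.* if its coordinates are i.i.d. given some latent variable.

**Definition 2.** For a copula $C$, let $H_x(C)=\int h(Q_x(r_0),Q_x(r_1))\,dC$. Let $H_x^+$ be its supremum over all copulas, and $H_x^-$ its supremum over conditionally i.i.d. copulas. Put $H^\pm=\mathbb E[H_T^\pm]$.

For both P-CPICE and N-CPICE,
$$H^+=\mathbb E\int\min\{F_T,1-F_T\}\,dy,\qquad H^-=\mathbb E\int F_T(1-F_T)\,dy.\tag{1}$$
To see the second formula, let $G$ be the CDF of the outcome given the latent variable. Then $\mathbb E[G(y)(1-G(y))]\le F_x(y)(1-F_x(y))$ by Jensen's inequality, with equality under independence.

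### 3.2 Hardness of tightening the pairwise bound

**Theorem 3 (Approximation threshold).** *Fix $p$, $(F_x)$ and $h$ satisfying Assumption 1, and fix $\varepsilon>0$. The following hold for every sufficiently small rational $\delta>0$.*

*(a) Every $\nu$ supported in $(0,\delta]$ satisfies*
$$H^--\varepsilon\le\mathsf S_h(\nu)\le\mathsf U_h(\nu)\le H^++\varepsilon.$$

*(b) There is a polynomial-time map from 3-CNF formulas to rational $\nu$ supported in $(0,\delta]$ such that*
$$\text{satisfiable}\ \Rightarrow\ \mathsf S_h(\nu)\ge H^+-\varepsilon,\qquad\text{unsatisfiable}\ \Rightarrow\ \mathsf S_h(\nu)\le H^-+\varepsilon.$$

By (a), the gap in (b) is the largest possible.

**Corollary 4 (Optimality of the pairwise bound).** *Suppose that Assumption 1 holds and P $\ne$ NP. Let $\mathcal A$ be a polynomial-time algorithm that returns a rational $\mathcal A(\nu)\ge\mathsf S_h(\nu)$ for every rational $\nu$. For each $\varepsilon>0$, there are $\nu$ with arbitrarily small shifts such that*
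$$\mathcal A(\nu)\ge\max\{\mathsf U_h(\nu),H^+\}-\varepsilon\qquad\text{although}\qquad\mathsf S_h(\nu)\le H^-+\varepsilon.$$

Thus every efficient bound misses essentially all of the available improvement on some instance where that improvement is largest. In the next examples, the stated models specify only the observational law.

**Example 1 (Gaussian outcome).** Take $Y:=X+U_Y$ with $U_Y,T\sim\mathcal N(0,1)$, as in Example 1′ of Kawakami and Tian. By (1), $H^+=\sqrt{2/\pi}$ and $H^-=1/\sqrt\pi$. Their bound is within a factor $\sqrt2+o(1)$ of sharp as $\delta\to0$. Guaranteeing any constant below $\sqrt2$ is NP-hard.

**Example 2 (Bimodal outcome).** Let every $F_x$ be uniform on $[0,a]\cup[1,1+a]$, where $0<a<1$. Then $H^+=1/2$ and $H^-=(3+a)/12$. The ratio $6/(3+a)$ tends to 2 as $a\to0$. Hence no polynomial-time algorithm improves the constant in Proposition 1 unless P = NP.

**Example 3 (Harm rate).** Let every $F_x$ be uniform on $[0,1]$, and take the smoothed harm indicator $h=\min\{1,(y_0-y_1)_+/c\}$ with $0<c<1/2$. Exchangeability gives $H^-\le1/2$. The coupling $y_1=\{y_0-c\}$ gives $H^+\ge1-c$. For small $c$, it is therefore NP-hard to tell whether the worst-case smoothed harm rate is near one or at most about one half.

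**Remark.** For a fair binary outcome and an explicitly listed finite law of dose pairs, the sharp bound on P-CPICE is half a maximum cut. It can be approximated within a factor 1.14 (Goemans and Williamson, 1995). The direct encoding of Max-Cut therefore cannot give Theorem 3.

### 3.3 The hard shift distributions

We call $D'$ a *difference variable of width $\delta$* if $D'=A-A'$, where $A,A'\in[0,\delta]$ are i.i.d. given some variable $\Xi$.

**Lemma 5.** *Fix an integer $q\ge2$ and rationals $\gamma\in(0,1)$ and $\delta>0$. There is a polynomial-time map from 3-CNF formulas to rational laws of $D\in(0,\delta]$ with the following properties.*

*(i) If the formula is satisfiable, then $\mathbb P(\|\theta D-1/q\|>\gamma)\le\gamma$ for some $\theta\in\mathbb R$.*

*(ii) Otherwise, $\sup_{\theta\in\mathbb R}|\widehat D(\theta)-\widehat{D'}(\theta)|\le\gamma$ for some difference variable $D'$ of width $\delta$.*

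In case (i), the shift advances a hidden clock by one step, so that almost any coupling can be realized. In case (ii), no response curve can distinguish the shift from two independent perturbations of a common dose.

The proof adapts the long-code test of Håstad (2001). Making one reduction serve all objectives follows Austrin and Håstad (2013). Encoding hard problems in sparse polynomials goes back to Plaisted (1984). The multiscale device that makes $D$ positive is in the spirit of Charikar et al. (2007).

## 4 Undecidability of Sharpness

We now fix the intervention. Let $p$ be any everywhere positive density, and let
$$D\sim\mathrm{Unif}\{1,\sqrt2,\sqrt3,2\}.$$
Put $\Gamma=\mathbb Z+\mathbb Z\sqrt2+\mathbb Z\sqrt3$.

**Definition 6 (Step instance).** A *step instance* is a finite list of disjoint intervals $[a,b)$ with $a,b\in\Gamma$, each assigned a *level* 0 or 1. Points of these intervals are *marked*. Let $m(x)$ be the level if $x$ is marked, and $4+3(\lfloor x\rfloor\bmod3)$ otherwise. The instance specifies $F_x=\mathrm{Unif}[m(x),m(x)+3]$.

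Wang tiles are unit squares with coloured sides, placed without rotation so that adjacent sides match. It is undecidable whether a finite set of them tiles the plane (Berger, 1966).

**Theorem 7 (Undecidability).** *There is an algorithm that turns a finite nonempty set of Wang tiles into a step instance for which $\mathsf S=\mathsf U$ if and only if the set tiles the plane. Hence sharpness of the upper bound on P-CPICE, or on N-CPICE, is undecidable for step instances.*

If the increment 2 is removed, Proposition 1 makes the bound sharp for every observational law.

**Corollary 8.** *Take $p(x)=2^{-|\lfloor x\rfloor|}/3$. No algorithm turns every step instance into a finite polynomial program with real algebraic coefficients whose optimal value is $\mathsf S$.*

## 5 Conclusion

For random shifts, the Fréchet bounds on P-CPICE and N-CPICE can exceed the sharp bounds by a factor approaching two. Unless P = NP, no efficient method has a better constant guarantee. Exact sharpness is undecidable for a fixed shift with four values.

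These are worst-case results, and particular interventions may still admit tighter bounds. The shifts in Theorem 3 are small and have long binary expansions. Both theorems use the freedom of individual response curves to oscillate. Theorem 7 concerns exact values and does not exclude numerical approximation. We leave open the effect of quantitative smoothness assumptions on individual curves, and whether three increments suffice for undecidability.

## Appendix: Proofs

A *rank process* is a jointly measurable process $(R_x)$ with uniform marginals on $(0,1)$. It gives the compatible model $Y_x=Q_x(R_x)$. Conversely, every compatible model has this form almost surely at each $x$. Indeed, with one independent uniform $V$, take the distributional transform
$$R_x=F_x(Y_x)+V\,(F_x(Y_x+)-F_x(Y_x)).$$

### A.1 Proof of Proposition 1

Let $d_{\min}$ be the smallest value of $D$, and let $V$ be uniform. On each interval $[jd_{\min},(j+1)d_{\min})$, set $R_x=V$ or $R_x=1-V$ according to an independent fair coin. The points $x$ and $x+D$ lie in different intervals, so their ranks are opposite with probability $1/2$. Since the contrast is nonnegative, $\mathsf S\ge\mathsf U/2$.

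Suppose the values of $D$ are linearly independent. For each $\gamma>0$, Kronecker's theorem gives $\theta$ with $\|\theta D-1/2\|\le\gamma$ surely. With an independent uniform $V'$, set $R_x=V$ if $\{\theta x+V'\}<1/2$, and $R_x=1-V$ otherwise. Each pair of ranks is opposite with probability at least $1-2\gamma$. Thus $\mathsf S\ge(1-2\gamma)\mathsf U$. Both arguments also apply to N-CPICE. ∎

### A.2 Proof of Lemma 5

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For each $\sigma>0$, there are constants $L_1,L_2$ and a polynomial-time map from formulas to bipartite graphs with a function $\phi_{uv}:[L_2]\to[L_1]$ on each edge $(u,v)$. A labelling $l$ satisfies the edge if $\phi_{uv}(l(v))=l(u)$. For a satisfiable formula, some labelling satisfies every edge. Otherwise, none satisfies more than a fraction $\sigma$.

Put $\eta=\gamma/2$ and $\sigma=\eta\gamma$. Fix integers $K\ge16/\gamma^2$ and $B\ge(4+2^K)/\gamma$.

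**Construction.** Consider all pairs $(u,a)$ with $u$ a left vertex and $a\in\mathbb Z_q^{L_1}$, and all pairs $(v,b)$ with $v$ a right vertex and $b\in\mathbb Z_q^{L_2}$. Let there be $n$ in total. Assign them the distinct numbers $1,B,\dots,B^{n-1}$, denoted $N_u(a)$ and $N_v(b)$.

Draw an edge $(u,v)$ and vectors $a,b$ uniformly. Draw $c\in\mathbb Z_q^{L_1}$ uniformly. Draw $\xi\in\mathbb Z_q^{L_2}$ with independent coordinates, each set to zero with probability $1-\eta$ and drawn uniformly otherwise. For $s\in\mathbb Z_q$, put
$$A(s)=N_u(a+c)+N_v(b-c\circ\phi_{uv}+\xi+s\mathbf 1).$$
Define $A'(s)$ with the same $u,v,a,b$ and fresh $c',\xi'$. For independent uniform $s,s'$, let
$$Z_0=A(s+1)-A'(s),\qquad Z_0'=A(s)-A'(s').$$

Independently, draw $j$ uniformly from $\{0,\dots,K-1\}$, and then $G,G'$ independently and uniformly from $\{0,\dots,2^j-1\}$. Put $Z_1=G-G'+2^j$ and $Z_1'=G-G'$. With $M=2^KB^n$, define
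$$D=\frac{\delta}{M}(Z_0+B^nZ_1),\qquad D'=\frac{\delta}{M}(Z_0'+B^nZ_1').$$

Since $0<A(s),A'(s)<B^n$ and $1\le Z_1<2^K$, we have $0<D\le\delta$. Given $(u,v,a,b,j)$, the variable $D'$ is the difference of two independent copies of $\delta(A(s)+B^nG)/M\in[0,\delta]$. It is therefore a difference variable. There are constantly many random outcomes per edge, and all numbers have $O(n)$ bits. So the law of $D$ can be listed in polynomial time.

**Proof of (i).** Let $l$ satisfy every edge. The $(i+1)$-st base-$B$ digit of $\theta\in[0,1)$ determines $\{\theta B^i\}$ to within $1/B$. We can therefore choose $\theta$ such that all the quantities
$$\|\theta N_u(a)-a_{l(u)}/q\|,\qquad\|\theta N_v(b)-b_{l(v)}/q\|,\qquad\|\theta B^n\|$$
are at most $1/B$.

We have $(c\circ\phi_{uv})_{l(v)}=c_{l(u)}$. Hence, modulo 1, $\theta A(s)$ is within $2/B$ of $(a_{l(u)}+b_{l(v)}+\xi_{l(v)}+s)/q$. With probability at least $1-2\eta=1-\gamma$, both $\xi_{l(v)}$ and $\xi'_{l(v)}$ vanish. On that event,
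$$\|\theta(Z_0+B^nZ_1)-1/q\|\le(4+2^K)/B\le\gamma.$$
The frequency $\theta M/\delta$ proves (i).

**Proof of (ii).** Fix any real $\theta$. Expand
$$\mathrm e(\theta N_u(a))=\sum_\alpha f_u(\alpha)\,\mathrm e(\alpha\cdot a/q),\qquad\mathrm e(\theta N_v(b))=\sum_\beta g_v(\beta)\,\mathrm e(\beta\cdot b/q).$$
By Parseval's identity, $|f_u|^2$ and $|g_v|^2$ are probability distributions. Let $|\beta|$ be the support size of $\beta$, and let $\Sigma\beta\in\mathbb Z_q$ be its coordinate sum. Define $(\phi_*\beta)_i=\sum_{i':\phi_{uv}(i')=i}\beta_{i'}$. Averaging over $c$ and $\xi$ gives
$$\mathbb E_{c,\xi}[\mathrm e(\theta A(s))]=\sum_\beta f_u(\phi_*\beta)g_v(\beta)(1-\eta)^{|\beta|}\,\mathrm e\!\left(\frac{\phi_*\beta\cdot a+\beta\cdot b+s\,\Sigma\beta}{q}\right).$$

Multiply this by the conjugate expression for $A'$. Averaging over $b$ removes the cross terms. Writing $w_{uv}(\beta)=|f_u(\phi_*\beta)|^2|g_v(\beta)|^2$, we obtain
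$$\widehat{Z_0}(\theta)=\mathbb E_{uv}\sum_\beta w_{uv}(\beta)(1-\eta)^{2|\beta|}\mathrm e(\Sigma\beta/q),\qquad\widehat{Z_0'}(\theta)=\mathbb E_{uv}\sum_{\Sigma\beta=0}w_{uv}(\beta)(1-\eta)^{2|\beta|}.$$
Since $(1-\eta)^{2|\beta|}\le1/(2\eta|\beta|)$ for $\beta\ne0$,
$$|\widehat{Z_0}(\theta)-\widehat{Z_0'}(\theta)|\le\frac1{2\eta}\,\mathbb E_{uv}\sum_{\Sigma\beta\ne0}\frac{w_{uv}(\beta)}{|\beta|}.\tag{2}$$

Now label the vertices independently at random. Vertex $u$ draws $\alpha\sim|f_u|^2$ and takes a uniform element of its support. Vertex $v$ does the same with $\beta\sim|g_v|^2$. An empty support gives an arbitrary label.

Suppose $\Sigma\beta\ne0$ and $\alpha=\phi_*\beta$. Then $\alpha\ne0$, and each element of its support has a preimage in the support of $\beta$. The edge is then satisfied with probability at least $1/|\beta|$. So the expectation in (2) is at most $\sigma$, and the right side of (2) is at most $\gamma/2$.

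Given $j$, the transform of $G-G'$ is $\psi_j=\prod_{0\le i<j}\cos^2(\pi2^i\theta)$. By Cauchy–Schwarz and telescoping,
$$|\widehat{Z_1}(\theta)-\widehat{Z_1'}(\theta)|\le\frac2K\sum_{j<K}\psi_j|\sin(\pi2^j\theta)|\le\frac2K\sum_{j<K}\sqrt{\psi_j-\psi_{j+1}}\le\frac2{\sqrt K}\le\frac\gamma2.$$
Both estimates hold for all $\theta$. Transforms of independent summands multiply and have modulus at most one, so (ii) follows. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Let $J=[x_0,x_0+\lambda)$, and let $T_J$ be an independent uniform point of $J$. For a rank process, let $C_J$ be the law of $(R_{T_J},R_{T_J+D})$. Split $(0,1)$ into equal intervals $I_1,\dots,I_k$ and put
$$\|C-C'\|_k=\sum_{a,b}|C(I_a\times I_b)-C'(I_a\times I_b)|.$$
This is at most twice the total variation distance.

**Lemma 9.** *Let $0<D\le\delta\le\lambda$.*

*(a) Every conditionally i.i.d. copula equals $C_J$ for some rank process.*

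*(b) If $D$ has the property in Lemma 5(i), every copula is within total variation distance $1/q+(q+1)\gamma$ of $C_J$ for some rank process.*

*(c) If $D$ has the property in Lemma 5(ii), then for every rank process there is a conditionally i.i.d. copula $C'$ with $\|C_J-C'\|_k\le k\gamma+3\delta/\lambda$.*

*Proof.* (a) Represent the copula as the law of $(\psi(V,V_0),\psi(V,V_1))$, where $V$ and $(V_j)_{j\in\mathbb Z}$ are independent uniforms. Set $R_x=\psi(V,V_{\lfloor x/d_{\min}\rfloor})$.

(b) Let $R^{(0)},\dots,R^{(q-1)}$ be a Markov chain whose consecutive pairs have the given copula. With an independent uniform $V$, put $i(x)=\lfloor q\{\theta x+V\}\rfloor$ and $R_x=R^{(i(x))}$. When $\|\theta D-1/q\|\le\gamma$, we have $i(x+D)=i(x)+1$ except with probability at most $1/q+q\gamma$. These events are independent of the chain, which proves (b).

(c) Put $f_a(x)=\mathbb I(x\in J,\ R_x\in I_a)$. Take $(\Xi,A,A')$ independent of the process and of $T_J$, and define
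$$P_{ab}=\frac1\lambda\mathbb E\int f_a(x)f_b(x+D)\,dx,\qquad P'_{ab}=\frac1\lambda\mathbb E\int f_a(x)f_b(x+D')\,dx.$$
Apply Plancherel's theorem to each sample path. Since $\sum_a\|f_a\|_2^2=\lambda$,
$$\sum_{a,b}|P_{ab}-P'_{ab}|\le\frac\gamma\lambda\,\mathbb E\Big(\sum_a\|f_a\|_2\Big)^2\le k\gamma.$$

The table $P$ differs from that of $C_J$ only by omitting the event $T_J+D\notin J$. This event has probability at most $\delta/\lambda$.

Let $C'$ be the law of $(R_{T_J+A'},R_{T_J+A})$. It has uniform marginals, and its coordinates are i.i.d. given the process, $T_J$ and $\Xi$. A change of variable gives
$$P'_{ab}=\frac1\lambda\mathbb E\int f_a(x+A')f_b(x+A)\,dx.$$
The integrand equals $\mathbb I(x\in J,\ R_{x+A'}\in I_a,\ R_{x+A}\in I_b)$ outside two intervals of length $\delta$. So $P'$ is within $2\delta/\lambda$ of the table of $C'$ in $\ell_1$. Adding the three errors proves (c). ∎

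**Proof of Theorem 3.** Rescale $h$ to be 1-Lipschitz in each argument. Constants in $O(\cdot)$ depend only on $h$ and $(F_x)$. Uniformly in $C$,
$$|H_x(C)|=O(1+|x|),\qquad|H_x(C)-H_{x'}(C)|\le2\Lambda|x-x'|.$$
The same bounds hold for $H_x^\pm$.

Fix $\eta\in(0,1)$. Choose finitely many disjoint intervals $J_i=[x_i,x_i+\lambda)$ with $\lambda\le\eta$, and probabilities $w_i$, such that
$$\int(1+|x|)\,\Big|p(x)-\sum_i\frac{w_i}{\lambda}\mathbb I(x\in J_i)\Big|\,dx\le\eta.$$
Let $\delta\le\lambda$. Replacing $Q_{x+D}$ by $Q_x$ changes an expected contrast by at most $\Lambda\delta$. Therefore, uniformly over rank processes and over $\nu$ supported in $(0,\delta]$,
$$\mathbb E[h(Y_T,Y_{T+D})]=\sum_iw_iH_{x_i}(C_{J_i})+O(\eta),\tag{3}$$
$$H^\pm=\sum_iw_iH^\pm_{x_i}+O(\eta),\qquad\mathsf U_h(\nu)=H^++O(\eta).\tag{4}$$

Choose $k$ so that each $Q_{x_i}$ is within $\eta$ in $L^1$ of a function constant on each $I_a$. Then there is $\tau>0$ such that
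$$\|C-C'\|_k\le\tau\quad\Longrightarrow\quad|H_{x_i}(C)-H_{x_i}(C')|\le5\eta\ \text{ for all }i.\tag{5}$$
Choose $q$, then $\gamma$, and then any sufficiently small $\delta$, so that
$$2/q+(2q+2+k)\gamma+3\delta/\lambda\le\tau.$$
None of these constants depends on the formula.

Rank processes chosen separately for the $J_i$ can be patched together. Use the $i$-th process on $J_i$ and any rank process elsewhere. This changes each $C_{J_i}$ by at most $\delta/\lambda$ in total variation.

For (a), choose conditionally i.i.d. copulas whose values are within $\eta$ of $H^-_{x_i}$. Apply Lemma 9(a) and patch. By (3)–(5), $\mathsf S_h\ge H^--O(\eta)$. The upper bound is in (4).

For (b), use the map of Lemma 5. In the satisfiable case, choose copulas whose values are within $\eta$ of $H^+_{x_i}$, apply Lemma 9(b), and patch. This gives $\mathsf S_h\ge H^+-O(\eta)$. In the unsatisfiable case, Lemma 9(c) and (5) give $H_{x_i}(C_{J_i})\le H^-_{x_i}+5\eta$ for every rank process. Hence $\mathsf S_h\le H^-+O(\eta)$. Taking $\eta$ small completes the proof. ∎

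**Proof of Corollary 4.** Apply Theorem 3 with $\varepsilon/3$, and fix a rational $c$ between $H^+-2\varepsilon/3$ and $H^+-\varepsilon/3$. Every satisfiable formula gives $\mathcal A(\nu)\ge c$. Unless P = NP, some unsatisfiable formula does too. Its $\nu$ has the required properties by parts (a) and (b). ∎

### A.4 Proofs of Theorem 7 and Corollary 8

We first express sharpness through constraints on events. We then embed a periodic colouring problem in the dose axis.

Call two doses *adjacent* if their distance is a value of $D$. For adjacent $x<x'$, define the deficit
$$\Delta(x,x')=\int\min\{F_x,1-F_{x'}\}\,dy-\mathbb E[(Y_{x'}-Y_x)_+]\ge0.$$
It is uniformly bounded, and $\mathsf U-\mathsf S$ is the infimum of $\mathbb E[\Delta(T,T+D)]$ over compatible models. For marked $x$, put $V_x=(3-Y_x)/3$ at level 0 and $V_x=(Y_x-1)/3$ at level 1. Each $V_x$ is uniform on $(0,1)$.

**Lemma 10.** *If either dose is unmarked, then $\Delta(x,x')=0$. If both are marked, then $\Delta(x,x')=0$ if and only if, almost surely,*

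- *$\{V_x<1/3\}=\{V_{x'}<1/3\}$, when the levels differ;*
- *$\{V_x<1/2\}=\{V_{x'}>1/2\}$, when the levels agree.*

*Proof.* We have $\lfloor x'\rfloor-\lfloor x\rfloor\in\{1,2\}$. So if either dose is unmarked, then $|m(x)-m(x')|\ge3$. The outcomes are then almost surely ordered, and all couplings have the same value.

For marked doses, put $y^*=(m(x)+m(x')+3)/2$, so that $F_x(y^*)+F_{x'}(y^*)=1$. The integral in $\Delta$ equals $\mathbb E[(y^*-Y_x)_+]+\mathbb E[(Y_{x'}-y^*)_+]$. The function
$$(y^*-y)_++(y'-y^*)_+-(y'-y)_+$$
is positive when $y$ and $y'$ lie strictly on the same side of $y^*$, and zero otherwise. For different levels, $y^*=2$. For equal levels, $y^*$ is the common median. These give the two conditions. ∎

A *periodic graph* has vertex set $[k]\times\mathbb Z^2$ and is given by finitely many triples $(v,v',z)$ with $(v',z)\ne(v,0)$. Each triple joins $(v,n)$ to $(v',n+z)$ for all $n$. The next lemma combines standard reductions; compare Burr (1984) and Freedman (1998).

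**Lemma 11.** *From a tile set one can compute a periodic graph $G$ with the following properties. If the set tiles the plane, $G$ is 3-colourable. Otherwise, $G$ has a finite subgraph whose vertices cannot be assigned events of probability $1/3$ that are almost surely disjoint along edges.*

*Proof.* Take one Boolean variable for each cell and tile. Require each cell to carry at least one tile, and forbid mismatched neighbours. This periodic system of clauses is satisfiable exactly when a tiling exists.

Apply the usual reduction to 3-colouring (Garey et al., 1976). It uses a triangle whose vertices name the colours true, false and neutral. Each literal is joined to its negation and to the neutral vertex. Each clause has a finite gadget that can be coloured exactly when one of its literals is true.

To keep the graph periodic, give each cell its own triangle. Join each triangle vertex to the two differently named vertices in the cell to the right and in the cell above. This forces all triangles to be coloured alike. The resulting graph $G_0$ is 3-colourable exactly when a tiling exists.

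Let $G$ consist of three copies of $G_0$, with the three copies of each vertex joined in a triangle. A colouring $\chi$ of $G_0$ gives the colouring $\chi+i\bmod3$ on copy $i$.

If there is no tiling, compactness gives a finite subgraph of $G_0$ that is not 3-colourable. Suppose the corresponding subgraph of $G$ carried events as in the statement. At almost every sample point, exactly one of the three events over each vertex occurs. Its index would define a proper 3-colouring, a contradiction. ∎

**Lemma 12 (Embedding).** *From a periodic graph one can compute a length $\ell>0$, a free action $(\rho_z)_{z\in\mathbb Z^2}$ on $[0,\ell)$ by rotations, and a step instance. The adjacency graph on its marked points is exactly the union of the following finite paths.*

1. *For each $v\in[k]$ and $t\in[0,\ell)$, there is a column $\mathrm{Col}(v,t)$ whose levels alternate. The columns are disjoint.*
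2. *For each triple $(v,v',z)$ and each $t$, there is a wire from a point of $\mathrm{Col}(v,t)$ to a point of $\mathrm{Col}(v',\rho_zt)$. Exactly one of its edges has equal levels, and this edge joins two interior points. Wire interiors are disjoint from one another and from the columns.*

*Moreover, $[0,\ell)$ splits into finitely many intervals $[t_0,t_1)$, on each of which these paths move by translation with $t$ and keep their levels.*

*Proof.* For $\lambda=n_0+n_1\sqrt2+n_2\sqrt3\in\Gamma$, call $\mathrm s(\lambda)=(n_1,n_2)$ its *site* and $n_0$ its *height*. Distances between sites are in the maximum norm. As $\Gamma$ is dense, we can compute $\ell\in\Gamma\cap(0,1/2)$ such that, for all $\lambda\in\Gamma$,
$$|\mathrm s(\lambda)|\le10k\ \text{ and }\ |\lambda|<2\ell\quad\Longrightarrow\quad\lambda=0.\tag{6}$$

Choose $g_1,g_2\in\Gamma$ with $\ell,g_1,g_2$ linearly independent over $\mathbb Q$. Put $\rho_zt=t+z_1g_1+z_2g_2\bmod\ell$. This action is free. Each $\rho_z$ has at most two pieces of the form $t\mapsto t+\omega$ for $t\in J$. Here $J$ is a half-open interval with endpoints in $\Gamma$, and $\omega\in\Gamma$ satisfies $|\omega|<\ell$.

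**Columns.** Put $c_v=10v\sqrt2$. The column $\mathrm{Col}(v,t)$ consists of the points $c_v+2j+t$ with $|j|\le j_{\max}$, at level $j\bmod2$. We choose $j_{\max}$ last.

Call a site *blocked* if it equals $\mathrm s(\lambda)$ for some $\lambda\in\Gamma$ and $v$ with $|\lambda-c_v|<\ell$. This property is decidable.

Distinct blocked sites are at distance at least 10. Indeed, suppose $|\lambda-c_v|<\ell$, $|\lambda'-c_{v'}|<\ell$ and $|\mathrm s(\lambda-\lambda')|<10$. Then (6) gives $\lambda-\lambda'=c_v-c_{v'}$, which forces $v=v'$ and $\lambda=\lambda'$.

**Wires.** Fix a triple $(v,v',z)$ and a piece $(J,\omega)$ of $\rho_z$. The sites $a=\mathrm s(c_v)$ and $b=\mathrm s(c_{v'}+\omega)$ are blocked. They are distinct: otherwise (6) gives $\omega=0$, so that $v=v'$ and $z=0$.

Delete from the square grid the $3\times3$ square around every other blocked site. The remainder is connected, since a path can detour along the ring surrounding any deleted square. By breadth-first search, find a shortest remaining path $a=a_0,\dots,a_r=b$. It has no chords, and $r\ge10$.

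Lift this path to $\Gamma$, starting at $c_v$. Realize each grid step by adding $\pm\sqrt2$ or $\pm\sqrt3$. At each of $a_2,\dots,a_{r-2}$, also climb by the two steps $(2,2)$. Make two adjustments as needed:

- At $a_2$, use $(2,1,2)$ instead, so that the endpoint is $c_{v'}+\omega+2j$ for some integer $j$.
- At $a_3$, use $(1,2,1)$ instead, so that the total number $N$ of steps satisfies $N\equiv j+1\pmod2$.

Call the resulting points $\lambda_0,\dots,\lambda_N$. For $t\in J$, the wire is $(\lambda_i+t)_{i\le N}$, with levels $0,1,1,0,1,0,\dots$. Its last level is $(N-1)\bmod2=j\bmod2$, so both ends agree with their columns.

Translate these finitely many families of wires by multiples of 4, until the points $\lambda_i$ of different families are more than 3 apart. This preserves the columns and levels at their ends. Then choose $j_{\max}$ large enough to include all ends.

**No other coincidences or adjacencies.** Each marked point has the form $\lambda+t$, with $t\in[0,\ell)$ and $\lambda$ a base point of a column or of a wire interior. Suppose that
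$$\lambda+t+g=\lambda'+t',\qquad g\in\{0,\pm1,\pm2,\pm\sqrt2,\pm\sqrt3\}.$$
Then $|\lambda+g-\lambda'|<\ell$. There are three cases.

*Both points lie on columns.* By (6), $\lambda'=\lambda+g$ and $t'=t$. So the column is the same and $g\in\{0,\pm2\}$.

*The first point is interior to a wire and the second lies on a column.* The site $\mathrm s(\lambda+g)$ is blocked, and it is equal or grid-adjacent to $\mathrm s(\lambda)$. It must therefore be $a$ or $b$. As the path has no chords, $\mathrm s(\lambda)$ is $a_1$ or $a_{r-1}$, respectively. Each of these sites carries just one base point of the wire. So the pair is the first or last edge of the wire.

*Both points are interior to wires.* They belong to the same family, say at sites $a_i$ and $a_{i'}$. If $|i-i'|\ge4$, then
$$|\lambda-\lambda'|\ge4(|i-i'|-1)-\sqrt3\,|i-i'|>3,$$
which is impossible. Otherwise, (6) gives $\lambda'=\lambda+g$ and $t'=t$.

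If $g$ is an integer, the sites agree. Nonconsecutive heights within a climb differ by at least 3, so the points are identical or consecutive. If $g$ is irrational, the sites are consecutive on the path and the heights agree. Heights strictly increase during climbs, so these are the last point over one site and the first over the next. ∎

**Proof of Theorem 7.** Apply Lemma 12 to the graph $G$ of Lemma 11.

*Suppose there is no tiling.* Take the finite subgraph given by Lemma 11. For each $t$, represent its vertex $(v,n)$ by $\mathrm{Col}(v,\rho_nt)$ and its edges by the corresponding wires. For $t$ in some interval $[0,\tau)$, the union of these paths is $P+t$. Here $P$ is a fixed finite set with fixed levels and edge set $\mathcal E$.

The sum of the deficits over $\mathcal E$ is continuous on the weakly compact set of couplings of $(F_x)_{x\in P}$. Suppose it vanished for some coupling. By Lemma 10, the event $\{V_x<1/3\}$ would be constant along each column and along each side of a wire. The two events at the equal-level edge of a wire would be disjoint. This contradicts Lemma 11.

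Hence the sum is at least some $c>0$, for every coupling and every $t\in[0,\tau)$. Each edge $x<x'$ of $\mathcal E$ gives
$$\mathbb E[\Delta(T,T+D)]\ge\frac14\int_0^\tau p(x+t)\,\Delta(x+t,x'+t)\,dt.$$
Averaging over the edges yields
$$\mathsf U-\mathsf S\ge\frac{c}{4|\mathcal E|}\int_0^\tau\min_{x\in P}p(x+t)\,dt>0.$$

*Suppose there is a tiling.* Let $\chi$ be a proper colouring of $G$ with colours in $\mathbb Z_3$. We use the Rokhlin lemma for free measure-preserving $\mathbb Z^2$-actions (Katznelson and Weiss, 1972). For each $N$, it gives a Borel set $E\subset[0,\ell)$ such that the sets $\rho_nE$, $n\in\{0,\dots,N-1\}^2$, are disjoint and cover all but a fraction $1/N$ of $[0,\ell)$.

For these $n$ and for $t\in\rho_nE$, give $\mathrm{Col}(v,t)$ the colour $\chi(v,n)$. Give the remaining columns colour 0. Call a wire *bad* if its two columns have the same colour. For a triple $(v,v',z)$, this can happen only if $t$ is uncovered or $n+z$ leaves the box. So the points on bad wires have Lebesgue measure $O(1/N)$.

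Let $I$ and $V$ be independent and uniform on $\mathbb Z_3$ and $(0,1)$. For $i\ne j$, define
$$V^{ij}=\begin{cases}V/3,&I=i,\\(2+V)/3,&I=j,\\(1+V)/3,&\text{otherwise.}\end{cases}$$
This variable is uniform, with $\{V^{ij}<1/3\}=\{I=i\}$ and $\{1-V^{ij}<1/3\}=\{I=j\}$.

On a column of colour $i$, set $V_x=V^{i,i+1}$. On the interior of a wire from colour $i$ to colour $j\ne i$, use $V^{ij}$ before the equal-level edge and $1-V^{ij}$ after it. At all remaining doses, set $Y_x=Q_x(V)$.

This defines a compatible model. By Lemmas 10 and 12, its deficit vanishes except on edges of bad wires. The deficit is bounded and $T$ has a density, so $\mathbb E[\Delta(T,T+D)]\to0$ as $N\to\infty$. Hence $\mathsf S=\mathsf U$. Berger's theorem now gives undecidability. ∎

**Proof of Corollary 8.** The function $m$ agrees with a periodic step function outside a bounded interval. For the stated $p$, the value $\mathsf U$ is therefore a finite sum plus finitely many geometric series. It can be computed exactly in $\mathbb Q(\sqrt2,\sqrt3)$.

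The first-order theory of the real field is decidable (Tarski, 1951). Given a program as in the statement, we could thus decide whether its optimal value equals $\mathsf U$. This contradicts Theorem 7. ∎
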